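\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf E}
\newcommand{\EP}{\mathsf E_{\mathcal P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ACV}{\mathsf{ACV}_{\mathcal P}}
\newcommand{\ARB}{\mathsf{ARB}_{\mathcal P}}
\newcommand{\Oh}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the bias and uncertainty of conversion gain estimates under Gaussian noise: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian pixel noise at fixed illumination and dark noise, Hendrickson, Haefner, and Preece expanded the regularized bias and coefficient of variation of the two-sample conversion gain estimator in powers of a small target uncertainty, using approximately optimal, unrounded sample sizes. Their derivation replaces the denominator of the estimator by a normal variable and then uses asymptotics of the Dawson integral. We give a short proof that needs neither step. One integration by parts yields a three-term recurrence for the regularized moments, from which the expansions and their error bounds both follow. With a normal denominator we recover the published formulae. The same proof covers the exact denominator, and shows that in this case the leading terms stand while the second coefficient of each expansion needs a correction, which we determine.
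\end{abstract}

\section{Introduction}

The conversion gain $g$ of an image sensor is the number of electrons represented by one digital number of output. The photon transfer method \cite{janesick} measures it by dividing the increase in a pixel's mean under illumination by the increase in its variance. Since the variance increase is a difference of two noisy quantities, its estimate can fall near zero. Under Gaussian noise the resulting estimator $G$ therefore has no mean or variance, and its accuracy is described by regularized moments, called pseudomoments.

Hendrickson, Haefner, \& Preece \cite{hhp} prescribed numbers of bright and dark frames intended to measure $g$ to a relative uncertainty $\eps$ (their $\mathsf{acv}_0$). Their main result, Theorem~5 of \cite{hhp}, says how well this prescription works. It states that, as $\eps\to0^+$, the absolute coefficient of variation and absolute relative bias of the estimator satisfy
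\begin{equation}
\label{eq:published}
\begin{aligned}
\ACV G_{\mathrm{opt}}&=\sqrt{1+a}\,\eps+\frac{6+a+b}{2\sqrt{1+a}}\,\eps^3+\Oh(\eps^5),\\
\ARB G_{\mathrm{opt}}&=\eps^2+3\eps^4+\Oh(\eps^6),
\end{aligned}
\end{equation}
with constants $a$ and $b$ given in \eqref{eq:ab} below. The proof first invokes the central limit theorem to replace the denominator of $G$ by a normal variable. It then expresses the Hilbert transform of the normal density through the Dawson integral, obtains an asymptotic series from that of the imaginary error function, and squares and inverts this series. We know of no other derivation.

Our purpose is to give a simpler one. At the prescribed sample sizes, the characteristic function of the normalized denominator satisfies
\begin{equation}
\label{eq:ode}
(1+\theta^2t^2)\varphi'(t)=(i-\eps^2t)\varphi(t)
\end{equation}
for a number $\theta$ of order $\eps^2$, and its normal approximation satisfies the same equation with $\theta=0$. Integrating \eqref{eq:ode} against powers of $t$ gives a recurrence that supplies both the coefficients and the remainders. No limit theorem, special-function asymptotics, or explicit density is needed.

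Treating the two distributions together also shows that the published statement needs a qualification. Formulae \eqref{eq:published} are correct for the normal approximation, which is the case computed in \cite{hhp}. For the exact pseudomoments, in terms of which the theorem is stated there, their second coefficients are incorrect: $6$ must become $6-4\rho^2$ and $3$ must become $3-2\rho^2$, where $\rho=\theta/\eps^2\in(0,1)$. Theorem~\ref{thm:main} proves both versions, for the same parameters and with the same orders of remainder as \eqref{eq:published}.

Section~\ref{sec:model} fixes the noise model. Section~\ref{sec:review} defines the estimator, discusses earlier work, and states the consequence of \eqref{eq:ode} on which the argument rests. Section~\ref{sec:optimal} applies it at the optimal sample sizes, and Section~\ref{sec:conclusions} concludes. The proofs are collected in Section~\ref{sec:proofs}; they use no result of \cite{hhp}.

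\section{Sensor noise model}
\label{sec:model}

We adopt the model of \cite{hhp}. A pixel is read $n_1$ times under illumination and $n_2$ times in the dark, giving independent observations
\begin{equation}
X_k\sim\mathcal N(\mu_D+\mu_P,\ \sigma_D^2+\sigma_P^2),\qquad Y_k\sim\mathcal N(\mu_D,\sigma_D^2),
\end{equation}
where $g,\sigma_P,\sigma_D>0$ and $\mu_P=g\sigma_P^2$. The results depend on these parameters only through the dark noise in electrons and the dark fraction of the total variance,
\begin{equation}
\sigma_{\mathscr D}=g\sigma_D>0,\qquad \zeta=\frac{\sigma_D^2}{\sigma_D^2+\sigma_P^2}\in(0,1).
\end{equation}

Write $\bar X,\bar Y$ for the sample means and $\hat X,\hat Y$ for the unbiased sample variances. By normal sampling theory \cite{casella}, these four statistics are independent, the means are normal, and $\hat X,\hat Y$ are gamma distributed with shapes $\alpha_j=(n_j-1)/2$, $j=1,2$. These distributions make sense for all real $n_j>1$. As in the theorem of \cite{hhp}, sample sizes are not rounded.

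\section{Review of gain estimation theory}
\label{sec:review}

\subsection{Estimator derivation}

The differences $\bar P=\bar X-\bar Y$ and $\hat P=\hat X-\hat Y$ are unbiased for $\mu_P$ and $\sigma_P^2$, so $g$ is estimated by
\begin{equation}
G=\frac{\bar P}{\hat P}=g\,\frac VW,\qquad V=\frac{\bar P}{\mu_P},\quad W=\frac{\hat P}{\sigma_P^2}.
\end{equation}
The variables $V$ and $W$ are independent with mean one. Since $\Var X_k=\sigma_P^2/(1-\zeta)$, $\Var Y_k=\zeta\sigma_P^2/(1-\zeta)$, and $g^2\sigma_P^2=\sigma_{\mathscr D}^2(1-\zeta)/\zeta$, their variances are
\begin{equation}
\label{eq:variances}
\Var V=\frac{\zeta}{\sigma_{\mathscr D}^2(1-\zeta)^2}\left(\frac1{n_1}+\frac{\zeta}{n_2}\right),\qquad
\Var W=\frac1{(1-\zeta)^2}\left(\frac1{\alpha_1}+\frac{\zeta^2}{\alpha_2}\right).
\end{equation}

If $W$ has a continuous density $f$, its first two negative pseudomoments are the Cauchy principal value and the Hadamard finite part
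\begin{equation}
\label{eq:pseudo}
\begin{aligned}
\EP W^{-1}&=\lim_{\delta\to0^+}\int_\delta^\infty\frac{f(w)-f(-w)}{w}\dd w,\\
\EP W^{-2}&=\lim_{\delta\to0^+}\int_\delta^\infty\frac{f(w)+f(-w)-2f(0)}{w^2}\dd w.
\end{aligned}
\end{equation}
We set $\EP G^k=g^k(\E V^k)\EP W^{-k}$ for $k=1,2$, and
\begin{equation}
\label{eq:metrics}
\ARB G=\left|\frac{\EP G}{g}-1\right|,\qquad
\ACV G=\left(\frac{\EP G^2}{(\EP G)^2}-1\right)^{1/2}.
\end{equation}
These are the definitions of \cite{hhp}, with $\hat P$ rescaled and the negative half-line folded onto the positive one.

\subsection{Historical developments}

Beecken \& Fossum (1996) analyzed the uncertainty of the gain measurement when shot noise dominates \cite{beecken}, and Janesick (2007) included dark noise to first order \cite{janesick}. Principal-value negative moments were studied by Quenouille (1956) in the normal case \cite{quenouille} and more generally by Peng (2008) \cite{peng}. Hendrickson (2019) evaluated the first negative moment of a gamma difference in terms of digamma and ${}_3F_2$ functions \cite{hendrickson}. Higher pseudomoments of $G$ were introduced in \cite{hhp} and evaluated there under the normal approximation.

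Closest to our method is the work of Forrester (2023) \cite{forrester}. He starts from the first-order equation for the gamma-difference characteristic function, of which \eqref{eq:ode} is the equal-scale case, and derives a three-term recurrence for the positive integer moments \cite[Eq.~(2.1) and Corollary~2]{forrester}. Gaunt (2014) had earlier found such a recurrence for the variance-gamma distribution \cite{gaunt}. Our recurrence \eqref{eq:recurrence} is Forrester's, read at negative indices. The representation we use to justify it is also classical: it is the Fourier transform of a finite-part power \cite{gelfand}, and is the analogue of the formula of Cressie \emph{et al.} (1981) for negative moments of positive variables \cite{cressie}. What we add is the use of this recurrence to bound the pseudomoments and expand them, and its application to $G$.

\subsection{Further developments}

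All of the analysis is contained in the following statement, which makes no reference to the sensor.

\begin{proposition}
\label{prop:key}
Let $0<\eps\le1/4$, $0\le\rho\le1$, and $\theta=\rho\eps^2$. If the characteristic function $\varphi$ of a real random variable $W$ satisfies \eqref{eq:ode}, then $W$ has a continuous density, the limits \eqref{eq:pseudo} exist, and
\begin{equation}
\label{eq:key}
\begin{aligned}
\EP W^{-1}&=1+\eps^2+(3-2\rho^2)\eps^4+\Oh(\eps^6),\\
\EP W^{-2}&=1+3\eps^2+(15-8\rho^2)\eps^4+\Oh(\eps^6),
\end{aligned}
\end{equation}
with absolute implied constants.
\end{proposition}

\section{Gain estimation at the optimal sample size pairs}
\label{sec:optimal}

The sample sizes of \cite{hhp} minimize $n_1+n_2$ subject to the linearization $2-W$ of $1/W$ having coefficient of variation $\eps$, that is, subject to $\Var W=\eps^2$. This is an instance of Neyman allocation \cite{neyman}. By the Cauchy--Schwarz inequality, $(\alpha_1+\alpha_2)(1/\alpha_1+\zeta^2/\alpha_2)\ge(1+\zeta)^2$, with equality exactly when $\alpha_2=\zeta\alpha_1$. In view of \eqref{eq:variances}, the optimal pair is
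\begin{equation}
\label{eq:sizes}
n_j^{\mathrm{opt}}=2\alpha_j+1,\qquad \alpha_1=\frac{1+\zeta}{\eps^2(1-\zeta)^2},\qquad \alpha_2=\zeta\alpha_1.
\end{equation}
We use these sizes from now on and denote the resulting estimator by $G_{\mathrm{opt}}$.

\subsection{Statistical analysis of $\bar P$}

For fixed $\zeta$ and $\alpha_1\to\infty$,
\[
\frac1{2\alpha_1+1}+\frac{\zeta}{2\zeta\alpha_1+1}=\frac1{\alpha_1}-\frac{1+\zeta}{4\zeta\alpha_1^2}+\Oh(\alpha_1^{-3}).
\]
Substitution in \eqref{eq:variances} gives the one fact we need about the numerator,
\begin{equation}
\label{eq:numerator}
\E V^2=1+a\eps^2+b\eps^4+\Oh(\eps^6),
\end{equation}
where
\begin{equation}
\label{eq:ab}
a=\frac{\zeta}{\sigma_{\mathscr D}^2(1+\zeta)},\qquad b=-\frac{(1-\zeta)^2}{4\sigma_{\mathscr D}^2(1+\zeta)}.
\end{equation}

\subsection{Statistical analysis of $\hat P$}

Under the \emph{exact law}, $\hat P$ is the gamma difference given by the model of Section~\ref{sec:model}. Under the \emph{normal approximation}, it is replaced by a normal variable with the same mean and variance, still independent of $\bar P$. One parameter distinguishes the two cases:
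\begin{equation}
\label{eq:rho}
\rho=
\begin{cases}
(1-\zeta)/(1+\zeta)&\text{under the exact law},\\
0&\text{under the normal approximation}.
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:ode}
At the sample sizes \eqref{eq:sizes}, and in either case of \eqref{eq:rho}, the characteristic function of $W$ satisfies \eqref{eq:ode} with $\theta=\rho\eps^2$.
\end{lemma}

\subsection{Statistical analysis of $G$}

Combining the numerator and denominator gives the main result.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, fix $\zeta\in(0,1)$ and $\sigma_{\mathscr D}>0$, and use the sample sizes \eqref{eq:sizes}. In either case of \eqref{eq:rho}, as $\eps\to0^+$,
\begin{equation}
\label{eq:main}
\begin{aligned}
\ACV G_{\mathrm{opt}}&=\sqrt{1+a}\,\eps+\frac{6-4\rho^2+a+b}{2\sqrt{1+a}}\,\eps^3+\Oh(\eps^5),\\
\ARB G_{\mathrm{opt}}&=\eps^2+(3-2\rho^2)\eps^4+\Oh(\eps^6),
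\end{aligned}
\end{equation}
with $a,b$ as in \eqref{eq:ab}. In particular, \eqref{eq:published} holds under the normal approximation. Under the exact law its leading terms are correct, and both of its second coefficients are too large.
\end{theorem}

\begin{remark}
The correction comes from skewness. Under the exact law the third central moment of $W$ is $2\rho^2\eps^4$. This is negligible in the central limit theorem, but it has the same order as the second term of the bias. The endpoint $\rho=1$ offers a check that involves no regularization. There $W$ is a single gamma variable with shape $\eps^{-2}$ and mean one. It is asymptotically normal, yet
\[
\E W^{-1}=\frac1{1-\eps^2}=1+\eps^2+\eps^4+\cdots,\qquad
\E W^{-2}=\frac1{(1-\eps^2)(1-2\eps^2)}=1+3\eps^2+7\eps^4+\cdots.
\]
The coefficients $1$ and $7$ agree with \eqref{eq:key}, whereas the normal approximation gives $3$ and $15$.
\end{remark}

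\begin{remark}
The correction is small in practice. For the values $\eps=0.05$, $\zeta=0.354$, and $\sigma_{\mathscr D}=13.853$ reported in \cite{hhp}, it changes the two-term value of $\ACV G_{\mathrm{opt}}$ from $0.05041$ to $0.05035$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Under Gaussian noise and the sample sizes \eqref{eq:sizes}, the expansions for the bias and uncertainty of the conversion gain estimator follow from a first-order equation for one characteristic function. The exact denominator is no harder to treat this way than its normal approximation. The sampling rule of \cite{hhp} keeps its stated leading-order performance, and the next terms are those of Theorem~\ref{thm:main}.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Since $\varphi(0)=1$ and $\theta\le\eps/4$, equation \eqref{eq:ode} gives, for $t\ge0$,
\begin{equation}
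\label{eq:decay}
|\varphi(t)|=\exp\left(-\int_0^t\frac{\eps^2s}{1+\theta^2s^2}\dd s\right)\le\left(1+\frac{\eps^2t^2}{16}\right)^{-8}.
\end{equation}
We may therefore define $m_0=1$ and
\begin{equation}
m_k=\Re\left(\frac{(-i)^k}{(k-1)!}\int_0^\infty t^{k-1}\varphi(t)\dd t\right),\qquad 1\le k\le10.
\end{equation}
By \eqref{eq:decay} and the substitution $u=\eps t$, we have the crude bound $m_k=\Oh(\eps^{-k})$.

\emph{Step 1: $m_1$ and $m_2$ are the pseudomoments.} As $\varphi$ is integrable, Fourier inversion gives $W$ a continuous density $f$ with
\begin{align*}
f(w)-f(-w)&=\frac2\pi\int_0^\infty\sin(tw)\Im\varphi(t)\dd t,\\
f(w)+f(-w)-2f(0)&=-\frac2\pi\int_0^\infty(1-\cos(tw))\Re\varphi(t)\dd t.
\end{align*}
Divide by $w$ and $w^2$ respectively, integrate over $\delta<w<R$, and apply Fubini's theorem. For $t>0$, as $\delta\to0^+$ and $R\to\infty$,
\[
\int_\delta^R\frac{\sin(tw)}{w}\dd w\to\frac\pi2,\qquad
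\int_\delta^R\frac{1-\cos(tw)}{w^2}\dd w\to\frac{\pi t}2.
\]
The first integral is bounded by an absolute constant and the second by $\pi t/2$. Dominated convergence now yields
\[
\EP W^{-1}=\int_0^\infty\Im\varphi(t)\dd t=m_1,\qquad
\EP W^{-2}=-\int_0^\infty t\Re\varphi(t)\dd t=m_2.
\]

\emph{Step 2: the recurrence.} For $0\le k\le8$, multiply \eqref{eq:ode} by $(-it)^k/k!$, integrate over $(0,\infty)$, and take real parts. The right side becomes $-m_{k+1}+(k+1)\eps^2m_{k+2}$. After integration by parts, the left side becomes $-m_k+(k+1)(k+2)\theta^2m_{k+2}$. Here the boundary term at infinity vanishes by \eqref{eq:decay}, and the one at zero occurs only for $k=0$, where it supplies $-m_0$. Hence
\begin{equation}
\label{eq:recurrence}
m_{k+1}=m_k+(k+1)\eps^2\bigl(1-(k+2)\rho^2\eps^2\bigr)m_{k+2}.
\end{equation}

\emph{Step 3: iteration.} Let $M_j=\max_{0\le k\le j}|m_k|$. Summing \eqref{eq:recurrence} gives $M_j\le1+C\eps^2M_{j+1}$ for $j\le9$, with $C$ absolute. Applying this for $j=5,\dots,9$ and then using the crude bound, we find
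\[
M_5=\Oh(1+\eps^{10}M_{10})=\Oh(1).
\]
Thus \eqref{eq:recurrence} gives $m_k=1+\Oh(\eps^2)$ for $k\le4$. Inserting this in \eqref{eq:recurrence} gives $m_{k+1}-m_k=(k+1)\eps^2+\Oh(\eps^4)$ for $k\le2$, so that $m_2=1+3\eps^2+\Oh(\eps^4)$ and $m_3=1+6\eps^2+\Oh(\eps^4)$. A last insertion, with $k=0,1$, gives
\begin{align*}
m_1&=1+\eps^2(1-2\rho^2\eps^2)(1+3\eps^2)+\Oh(\eps^6),\\
m_2&=m_1+2\eps^2(1-3\rho^2\eps^2)(1+6\eps^2)+\Oh(\eps^6),
\end{align*}
which is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Under the normal approximation $\varphi(t)=e^{it-\eps^2t^2/2}$, which satisfies \eqref{eq:ode} with $\theta=0$. Under the exact law, $W$ is the difference of independent gamma variables with shapes $\alpha_1$, $\zeta\alpha_1$ and means $1/(1-\zeta)$, $\zeta/(1-\zeta)$. Both therefore have scale $1/((1-\zeta)\alpha_1)=\rho\eps^2=\theta$. Hence $\varphi(t)=(1-i\theta t)^{-\alpha_1}(1+i\theta t)^{-\alpha_2}$, and
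\[
\frac{\varphi'(t)}{\varphi(t)}=\frac{i\theta(\alpha_1-\alpha_2)-\theta^2(\alpha_1+\alpha_2)t}{1+\theta^2t^2}.
\]
This is \eqref{eq:ode}, because $\theta(\alpha_1-\alpha_2)=\E W=1$ and $\theta^2(\alpha_1+\alpha_2)=\Var W=\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ode}, the expansions \eqref{eq:key} hold for $\eps\le1/4$. The first of them gives the formula for $\ARB G_{\mathrm{opt}}=|\EP W^{-1}-1|$. Together they give
\[
\frac{\EP W^{-2}}{(\EP W^{-1})^2}=1+\eps^2+(6-4\rho^2)\eps^4+\Oh(\eps^6).
\]
Multiplying by \eqref{eq:numerator} and subtracting one, we obtain from \eqref{eq:metrics}
\[
(\ACV G_{\mathrm{opt}})^2=(1+a)\eps^2+(6-4\rho^2+a+b)\eps^4+\Oh(\eps^6).
\]
The right side is positive for small $\eps$, and its square root is the first line of \eqref{eq:main}. The final assertions follow because $\rho=0$ under the normal approximation and $\rho>0$ under the exact law.
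\end{proof}

\end{document}
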